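# Stochastic differential equations with functional random effects: identifiability and optimal rates on a fixed time interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $N$ individuals follows a diffusion with its own drift function $\beta_i$. These functions are drawn independently from an arbitrary unknown distribution on a Hölder ball of order $s>1$. Each trajectory starts at $0$ and is recorded once, on a fixed time interval. The data depend on the population only through the distribution of the potential $q=\beta'+\beta^2$ and the conditional mean of $\beta(0)$ given $q$.

Our main result is that the mean function of $q$ can be estimated at the rate $N^{-(s-1)/(2s+1)}$, which is the minimax rate when all individuals have the same drift. The covariance function and all higher moments are obtained at this rate up to logarithms. The mean drift behaves differently. It is not identifiable in general. When $\beta(0)=0$, its minimax risk is $\exp\{-\Theta(\log N/\log\log N)\}$. When the initial states are randomized, the risk is of exact order $N^{-s/(2s+1)}$. We also show that mixtures of SDEs with Gaussian random effects remain identifiable when their basis functions are unknown.

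**Key Words:** mixed-effects models; stochastic differential equations; functional random effects; minimax rates; mixture distribution; Doob transform; excursion theory

## 1 Introduction

Stochastic differential equations (SDEs) with random effects are used to learn how the dynamics vary across a population, when many individuals are followed for a short time. Delattre *et al.* (2016) cluster trajectories by giving individual $i$ the drift

$$\beta_i(x)=a(x)+\sum_{j=1}^d\phi_{ij}\,b_j(x),\tag{1}$$

where the vector $\phi_i$ follows a mixture of $M$ Gaussian distributions. They obtain an explicit likelihood and a consistency theorem for a fixed observation time. Their analysis requires $d$ and the functions $a,b_j$ to be known, so the ways in which two individuals can differ have to be specified in advance. We ask what can be learned without this specification.

Existing theory follows two lines. In the first, the random effects are finite-dimensional and enter the equation in a known way; see the review of Delattre (2021), and Delattre and Masuda (2025) for a recent contribution. Their distribution may be parametric (Delattre *et al.*, 2013) or nonparametric (Comte *et al.*, 2013; Dion and Genon-Catalot, 2016). In the nonparametric case, the observation time is usually sent to infinity.

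In the second line, the drift is an unknown function, but it is common to all individuals (Comte and Genon-Catalot, 2020; Denis *et al.*, 2021) or to all members of a labelled class (Denis *et al.*, 2024). Other related problems are clustering through constant volatilities (Kusano and Uchida, 2026) and estimating an i.i.d. environment from one long random walk (Diel and Lerasle, 2018). We know of no rate of convergence for a drift that is both nonparametric and specific to each individual.

This is the case treated here. We observe on $[0,T]$, with $T$ fixed, the solutions of

$$dX_i(t)=\beta_i(X_i(t))\,dt+dW_i(t),\qquad X_i(0)=0,\qquad i=1,\dots,N.\tag{2}$$

The $W_i$ are independent Wiener processes. The $\beta_i$ are i.i.d. random functions with unknown distribution $\nu$, independent of the $W_i$.

No individual drift can be estimated consistently. There is also a selection effect: a trajectory carries information on $\beta_i(y)$ only if it visits $y$, and the chance of a visit depends on $\beta_i$. Least squares on the pooled paths therefore targets $\mathbb E[\beta(y)L_T^y]/\mathbb E[L^y_T]$, where $L_T^y$ is the local time, and not the population mean. The selection weight is an unknown functional of an infinite-dimensional random effect, and it must be removed using one short path.

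We prove that this can be done at no cost in the rate, provided that individuals are described by their potentials $q_i=\beta_i'+\beta_i^2$ (Theorem 1). Proposition 1 shows why this description is the natural one. The same construction determines the difficulty of estimating the mean drift (Theorem 2).

Several ingredients are known.

- Diffusions with the same potential are Doob transforms of one another and have the same bridges (Benjamini and Lee, 1997; Fitzsimmons, 1998). The example with drift $\theta\tanh(\theta x)$ is classical (see Rogers and Pitman, 1981).
- The law of the falls of a diffusion below its maximum goes back to Lehoczky (1977).
- Products over Poisson points serve as unbiased estimators of exponentials in Beskos *et al.* (2006).
- We truncate products in the manner of Smolyak (1963).
- One lower bound uses moment matching, as in Lepski *et al.* (1999).

The new step is to invert each individual's selection probability by means of the small excursions of its own path.

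Section 2 sets out the model and describes what is identifiable. Section 3 constructs the estimator, and Section 4 gives the rates. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Model, assumptions and notations

Let $\mathcal B$ be the set of $C^1$ functions on $\mathbb R$ with at most linear growth, equipped with the Borel $\sigma$-field of $C^1(\mathbb R)$. For $\beta\in\mathcal B$, let $Q^z_\beta$ be the law of the solution of $dX=\beta(X)dt+dW$ started at $z$, and let $E^z_\beta$ be the corresponding expectation. The canonical filtration is $(\mathcal F_t)$. Each trajectory in (2) has law $\mathbb Q_\nu=\int Q^0_\beta\,\nu(d\beta)$.

A known, smooth and positive diffusion coefficient $\sigma$ is reduced to $1$ by the change of state $x\mapsto\int^x du/\sigma(u)$, when this map is onto $\mathbb R$. This change preserves the form (1), and our assumptions are then read on the new scale.

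Set

$$h_\beta(x)=\exp\int_0^x\beta(u)\,du,\qquad q_\beta=\beta'+\beta^2=\frac{h_\beta''}{h_\beta}.$$

The formulas of Girsanov and Itô give the likelihood of one trajectory:

$$\frac{d\mathbb Q_\nu}{dQ^0_0}\Big|_{\mathcal F_t}=\Lambda_t(X,\nu):=\int h_\beta(X(t))\exp\Big(-\frac12\int_0^tq_\beta(X(u))\,du\Big)\nu(d\beta).\tag{3}$$

For identifiability we use the following condition. It holds in model (1) with Gaussian mixture effects and $a,b_j\in\mathcal B$.

**(H1)** For every $t>0$ and every compact interval $I$, $\ \int\exp\{t\sup_I(|\beta|+|\beta'|)\}\,\nu(d\beta)<\infty$.

**Proposition 1.** *Let $\nu$ and $\tilde\nu$ satisfy (H1). The following statements are equivalent.*

1. *$\mathbb Q_\nu=\mathbb Q_{\tilde\nu}$ on $\mathcal F_T$.*
2. *$\mathbb Q_\nu=\mathbb Q_{\tilde\nu}$ on $\mathcal F_t$ for every $t$.*
3. *The distribution of $q_\beta$, and the conditional mean of $\beta(0)$ given $q_\beta$, are the same under $\nu$ and $\tilde\nu$.*

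For example, the constant drifts $\pm\theta$ and the drift $\theta\tanh(\theta x)$ all have potential $\theta^2$. A population split equally between the first two cannot be distinguished from a homogeneous population following the third. This ambiguity disappears among finite-dimensional models with continuous random effects.

**Corollary 1.** *Let $\nu$ and $\tilde\nu$ satisfy (H1), have no atoms, and each be carried by some finite-dimensional space of functions. If $\mathbb Q_\nu=\mathbb Q_{\tilde\nu}$ on $\mathcal F_T$, then $\nu=\tilde\nu$.*

Consider model (1) with $d\ge1$, linearly independent $b_j$ and nondegenerate Gaussian components. The support of $\nu$ is $a+\operatorname{span}(b_1,\dots,b_d)$, and finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968). Hence $d$, $M$, the functions $a,b_j$ and the mixture parameters are jointly identifiable, up to relabelling and an affine change of $\phi$.

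For the rates, fix $s>1$ and $R>0$, and put $n=\lceil s\rceil-1$. Let $\|f\|_{s,I}$ be the largest of the numbers $\sup_I|f^{(p)}|$, $0\le p\le n$, and of the Hölder constant of order $s-n$ of $f^{(n)}$ on $I$. For $A\ge1$, define

$$\Sigma(A)=\{\beta\in\mathcal B:\|\beta\|_{s,[-R-2,R+2]}\le A\},\qquad \Sigma_0=\{\beta\in\mathcal B:\|\beta\|_{s,[-2,2]}\le1\}.$$

**(H2)** $\nu$ belongs to the set $\mathcal P(A)$ of all probability measures on $\Sigma(A)$.

For $k\ge0$ and $\mathbf y=(y_0,\dots,y_k)\in[-R,R]^{k+1}$, the quantity to be estimated is

$$\Gamma_\nu(\mathbf y)=\int h_\beta(y_0)\,q_\beta(y_1)\cdots q_\beta(y_k)\,\nu(d\beta).\tag{4}$$

Taking $y_0=0$ gives the moment functions of the potential. Differentiating at $y_0=0$ inserts a factor $\beta(0)$. Under (H2) all these variables are bounded. The functions (4) therefore determine the law of the restriction of $q_\beta$ to $[-R,R]$, and the conditional mean of $\beta(0)$ given this restriction.

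## 3 Method of estimation

### 3.1 Concatenation of statistics

Let $\Phi$ be a real function on a class $\mathcal C$ of drifts. We say that $\Phi$ has *type $(z,z',t)$ and cost at most $c$* if there are finitely many statistics $Y_p$ and stopping times $\tau_p\le t$, not depending on $\beta$, such that:

- $Y_p$ is $\mathcal F_{\tau_p}$-measurable, and $X(\tau_p)=z'$ on $\{Y_p\neq0\}$;
- $\Phi(\beta)=\sum_pE^z_\beta Y_p$ for all $\beta\in\mathcal C$;
- $\sum_p\sup_{\beta\in\mathcal C}(E_\beta^zY_p^2)^{1/2}\le c$.

We write $(z,*,t)$ when the end point is not prescribed. The point $z$ may also be replaced by an initial distribution. For given $z$, the laws $Q_\beta^z$ are equivalent on each $\mathcal F_t$, so local times and excursions are statistics in this sense.

Three rules follow from the definition.

- **Sums.** Functions of the same type can be added, and their costs add.
- **Products.** If $\Phi$ has type $(z,z',t)$ and $\Phi'$ has type $(z',z'',t')$, then $\Phi\Phi'$ has type $(z,z'',t+t')$, and the costs multiply. To see this, multiply $Y_p$ by $Y'_{p'}$ evaluated on the path after $\tau_p$. By the strong Markov property, means and second moments factorize.
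- **Estimation.** Suppose that $\Phi$ has type $(0,*,T)$ and cost at most $c$, and that $\nu$ is carried by $\mathcal C$. The average of $\sum_pY_p$ over the $N$ trajectories is then unbiased for $\int\Phi\,d\nu$, with standard deviation at most $c/\sqrt N$.

### 3.2 Two elementary statistics

In the next two propositions, the class is $\Sigma_0$ and $C$ depends only on $s$. The first proposition replaces the unknown probability of reaching $z$ in time by the weight $h_\beta(z)$. Weights of this form telescope along a route.

**Proposition 2.** *For every $z\in(0,1]$ and every integer $J\ge0$, there is a function $\Phi_J$ of type $(0,z,1)$ and cost at most $C2^J$ such that*

$$\sup_{\Sigma_0}|\Phi_J(\beta)-h_\beta(z)|\le C2^{-(s-1/2)J}.$$

The second proposition measures the dynamics at the current position.

**Proposition 3.** *Let $J\ge0$ be an integer.*

*(a) There is a function of type $(0,0,1)$ and cost at most $C2^{3J/2}$ that is within $C2^{-(s-1)J}$ of $q_\beta(0)$ on $\Sigma_0$.*

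*(b) There is a function of type $(0,*,1)$ and cost at most $C2^{J/2}$ that is within $C2^{-sJ}$ of $\beta(0)$ on $\Sigma_0$.*

These statements transfer to $\Sigma(A)$ by scaling. Let $|z|\le R$ and $0<\lambda\le1/A$. Under $Q^z_\beta$, the process $\pm(X(\lambda^2t)-z)/\lambda$ has drift $\tilde\beta(u)=\pm\lambda\beta(z\pm\lambda u)$, which belongs to $\Sigma_0$. Moreover,

$$h_{\tilde\beta}(u)=\frac{h_\beta(z\pm\lambda u)}{h_\beta(z)},\qquad q_{\tilde\beta}(0)=\lambda^2q_\beta(z).\tag{5}$$

### 3.3 Definition of the estimator

Consider the route $0\to-R\to R\to y_0$, with a *halt* at each of $y_1,\dots,y_k$ during the upward passage. Put

$$\lambda=\frac{\min\{1,\,T/(5R+3)\}}{A+k}.$$

Cut the route at the halts and turning points, and then into *legs* of length at most $\lambda$. This gives $L\le5R/\lambda+k+3$ legs, and $(L+k)\lambda^2\le T$.

Number the legs and halts $\alpha=1,\dots,L+k$ in the order of the route. The target of a leg from $z$ to $z'$ is $h_\beta(z')/h_\beta(z)$. The target of a halt at $y$ is $q_\beta(y)$. The product of all the targets is the integrand of (4).

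By (5), Propositions 2 and 3(a) provide approximations $\Phi_{\alpha,j}$, $j\ge0$, of each target. Each uses time at most $\lambda^2$. Set $\Phi_{\alpha,-1}=0$ and $\Delta_{\alpha,j}=\Phi_{\alpha,j}-\Phi_{\alpha,j-1}$, and define

$$\Phi=\sum_{j_1+\dots+j_{L+k}\le J}\ \prod_{\alpha=1}^{L+k}\Delta_{\alpha,j_\alpha},\qquad J=\Big\lfloor\frac{\log_2N}{2s+1}\Big\rfloor.\tag{6}$$

This function has type $(0,y_0,T)$. The estimator $\hat\Gamma(\mathbf y)$ is the associated average over the $N$ trajectories.

## 4 Rates of convergence

The *risk* of an estimator is its root mean squared error. Put $\gamma=(s-1)/(2s+1)$ and $k'=\max(k-1,0)$.

**Theorem 1.** *There is a constant $C=C(s,R,T)$ such that, for all $A\ge1$, $k\ge0$, $N\ge3$ and $\mathbf y\in[-R,R]^{k+1}$,*

$$\sup_{\nu\in\mathcal P(A)}\Big(\mathbb E_\nu\big|\hat\Gamma(\mathbf y)-\Gamma_\nu(\mathbf y)\big|^2\Big)^{1/2}\le e^{CA}\{C(A+k)\}^{3k}\,(\log N)^{k'}N^{-\gamma}.\tag{7}$$

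*Conversely, fix $A$, $k\ge1$ and $\mathbf y$. There is $c>0$ such that, for large $N$, every estimator has maximal risk at least $cN^{-\gamma}$. This remains true when $\nu$ is known to be a point mass.*

For $k=1$ the two bounds have the same order. Arbitrary heterogeneity of the drifts thus leaves the minimax rate for the mean potential unchanged, however small $T$ is. For $k=2$ we obtain the covariance function of the potentials, which describes the directions of variation in the population, with the loss of one logarithm.

The explicit dependence on $A$ allows unbounded random effects. The next result covers model (1) with Gaussian mixture effects and unknown functions of smoothness $s$.

**Corollary 2.** *Suppose that $\int\exp(\varepsilon\|\beta\|^2_{s,[-R-2,R+2]})\,\nu(d\beta)<\infty$ for some $\varepsilon>0$. Compute $\hat\Gamma$ with $A=(\log N)^{2/3}$. Then $\hat\Gamma(\mathbf y)-\Gamma_\nu(\mathbf y)=O_P(N^{-\gamma+\eta})$ for every $\eta>0$.*

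The explicit dependence on $k$ gives access to the mean drift $\bar\beta_\nu(y)=\int\beta(y)\,\nu(d\beta)$.

**Theorem 2.** *Fix $A\ge1$ and $y\in[-R,R]\setminus\{0\}$.*

*(a) In model (2), $\bar\beta_\nu(y)$ is not identifiable on $\mathcal P(A)$.*

*(b) Restrict $\mathcal P(A)$ to the distributions under which $\beta(0)=0$ almost surely. There are $c,C>0$ such that, for large $N$, the minimax risk $\mathcal R_N$ for $\bar\beta_\nu(y)$ satisfies*

$$\exp\Big(-C\frac{\log N}{\log\log N}\Big)\le\mathcal R_N\le\exp\Big(-c\frac{\log N}{\log\log N}\Big).$$

*(c) Suppose instead that the $X_i(0)$ are i.i.d. and independent of the drifts and Wiener processes. Suppose that their density is known and bounded away from zero on $[y-1,y]$. Then the minimax risk for $\bar\beta_\nu(y)$ over the whole of $\mathcal P(A)$ is of exact order $N^{-s/(2s+1)}$.*

In case (b), the mean of $\beta'(y)+\beta^2(y)$ can be estimated at a polynomial rate, while the mean of the smoother quantity $\beta(y)$ cannot. Part (c) shows that this obstruction comes from the design of the experiment.

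## 5 Concluding remarks

Inference on a population of diffusions observed for a fixed time requires neither known basis functions nor a finite-dimensional random effect. With a common initial state, the appropriate object is the potential, whose moments can be estimated essentially as fast as in a homogeneous population. An experimenter interested in the mean drift should randomize the initial states.

Our estimator is designed to establish the rates. Its constants are large, it uses $s$ and $A$, and we have not studied it numerically. We have not determined whether the logarithms in (7) are needed for $k\ge2$, nor the best constant in the exponent of Theorem 2(b). The proofs use continuous observation and a one-dimensional state.

## References

Benjamini, I. and Lee, S. (1997). Conditioned diffusions which are Brownian bridges. *J. Theoret. Probab.* **10**, 733–736.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* **68**, 333–382.

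Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.* **48**, 3336–3365.

Comte, F., Genon-Catalot, V. and Samson, A. (2013). Nonparametric estimation for stochastic differential equations with random effects. *Stoch. Proc. Appl.* **123**, 2522–2551.

Delattre, M. (2021). A review on asymptotic inference in stochastic differential equations with mixed effects. *Jpn. J. Stat. Data Sci.* **4**. arXiv:2009.07516.

Delattre, M., Genon-Catalot, V. and Samson, A. (2013). Maximum likelihood estimation for stochastic differential equations with random effects. *Scand. J. Statist.* **40**, 322–343.

Delattre, M., Genon-Catalot, V. and Samson, A. (2016). Mixtures of stochastic differential equations with random effects: application to data clustering. *J. Statist. Plann. Inference* **173**, 109–124.

Delattre, M. and Masuda, H. (2025). Quasi-likelihood inference for SDE with mixed-effects observed at high frequency. arXiv:2508.17910.

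Denis, C., Dion-Blanc, C., Ella-Mintsa, E. and Tran, V. C. (2024). Nonparametric plug-in classifier for multiclass classification of S.D.E. paths. *Scand. J. Statist.* **51**. arXiv:2212.10259.

Denis, C., Dion-Blanc, C. and Martinez, M. (2021). A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. *Bernoulli* **27**, 2675–2713.

Diel, R. and Lerasle, M. (2018). Non parametric estimation for random walks in random environment. *Stoch. Proc. Appl.* **128**, 132–155.

Dion, C. and Genon-Catalot, V. (2016). Bidimensional random effect estimation in mixed stochastic differential model. *Stat. Inference Stoch. Process.* **19**, 131–158.

Fitzsimmons, P. J. (1998). Markov processes with identical bridges. *Electron. J. Probab.* **3**, no. 12.

Kusano, S. and Uchida, M. (2026). Model-based clustering of diffusion processes with constant volatility coefficients using high-frequency data. arXiv:2610.37514.

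Lehoczky, J. P. (1977). Formulas for stopped diffusion processes with stopping times based on the maximum. *Ann. Probab.* **5**, 601–607.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. *Ann. Probab.* **9**, 573–582.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4**, 240–243.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* **39**, 209–214.

## 6 Appendix

We drop the index $\beta$ when no confusion can arise. The positive constants $c,C$ may change from line to line.

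### 6.1 Proof of Proposition 1

Assume statement 3. Let $u_q$ and $v_q$ solve $f''=qf$ with $(f(0),f'(0))=(1,0)$ and $(0,1)$ respectively. Then $h=u_q+\beta(0)v_q$. Conditioning on $q$ in (3) gives statement 2, which implies statement 1.

Assume statement 1 and let $t\le T$. Since $-q\le|\beta'|$, condition (H1) provides an integrable bound for the integrand of (3) on every uniformly bounded set of paths. Thus $\Lambda_t(\cdot,\nu)$ and $\Lambda_t(\cdot,\tilde\nu)$ are continuous. Wiener measure has full support, so they agree on every continuous path starting at $0$.

Take $y_0,\dots,y_k\in\mathbb R$ and positive $t_1,\dots,t_k$ with sum $t\le T$. Consider the step path that stays at $y_p$ for a time $t_p$, for $p=1,\dots,k$. Approximate it almost everywhere by uniformly bounded continuous paths from $0$ to $y_0$. By dominated convergence,

$$\int h(y_0)\exp\Big(-\frac12\sum_{p=1}^kt_p\,q(y_p)\Big)\,d(\nu-\tilde\nu)=0.$$

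Two finite measures on $\mathbb R^k$ are equal if their Laplace transforms are finite and equal on an open set. Hence $\int h(y_0)G(q)\,d(\nu-\tilde\nu)=0$ for every bounded cylindrical $G$, and then for every bounded measurable $G$. Evaluating and differentiating this identity at $y_0=0$ gives statement 3. The differentiation is justified by (H1). □

### 6.2 Proof of Corollary 1

Let $V\subset\mathcal B$ be a finite-dimensional space carrying both measures. For $u\in V$, put $w_u(x)=\exp(-\int_0^xu)$. We first show that $U=\{u\in V:w_u\in V\}$ is finite.

Let $V_{\mathbb C}$ be the complexification of $V$. The set

$$Z=\{(u,w)\in V_{\mathbb C}^2:\ w(0)=1,\ w'(x)+u(x)w(x)=0\text{ for all }x\}$$

is algebraic. For fixed $x$, its image under the linear map $(u,w)\mapsto(\int_0^xu,\,w(x))$ is constructible, by Chevalley's theorem. This image lies in the graph of $\zeta\mapsto e^{-\zeta}$.

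An infinite constructible subset of $\mathbb C^2$ contains all but finitely many points of an algebraic curve. Since the exponential is transcendental, the image is finite. Thus, for every $x$, the form $\int_0^xu$ is constant on each irreducible component of $Z$. So $u$ itself is constant on each of the finitely many components, and $U$ is finite.

Now suppose that $\beta\ne\tilde\beta$ belong to $V$ and have the same potential. With $u=\beta+\tilde\beta$, their difference solves $w'+uw=0$, so it is a nonzero multiple of $w_u$. Therefore $\beta(0)\neq\tilde\beta(0)$, $u\in U$, and $\beta$ lies on the line $u/2+\mathbb Rw_u$.

Different elements of $U$ give nonparallel lines. A function that shares its potential with two other elements of $V$ lies on two of these lines. There are only finitely many such functions, and they form a null set for both measures.

Outside this set, each potential comes from at most two elements of $V$, and these have different values at $0$. The conditional mean of $\beta(0)$ given $q$ therefore determines the conditional law of $\beta$. Proposition 1 gives $\nu=\tilde\nu$. □

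### 6.3 Preliminary results

In Sections 6.3 to 6.5, $\beta\in\Sigma_0$ and constants depend only on $s$. Every statistic used there vanishes if the path leaves $[-1,1]$ before the relevant stopping time. We may therefore modify $\beta$ outside $[-2,2]$ so that it is Lipschitz, compactly supported and bounded by $1$. The diffusion is then recurrent.

**Occupation times.** By Tanaka's formula, the expected local time at any level up to time $1$ is at most $3$, from any starting point. The time $O_x$ spent in $[-x,x]$ before time $1$ thus has mean at most $6x$. The Markov property gives $E\,O_x^p\le p!\,(6x)^p$, so that $E\exp\{O_x/(12x)\}\le2$. Consequently, for every $z$,

$$Q_\beta^z(O_x\ge1/2)\le2e^{-1/(24x)}.\tag{8}$$

**Excursions.** We use two facts on Brownian motion (Revuz and Yor, 1999, Chapters VI and XII). The excursions below the running maximum, indexed by the value of the maximum, form a Poisson point process in which depths greater than $v$ occur at rate $1/v$. The excursions from $0$, indexed by half the local time, form a Poisson point process in which each of the levels $v$ and $-v$ is passed at rate $1/v$.

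With $S(x)=\int_0^xh^{-2}$, the process $S(X)$ is a time-changed Brownian motion, and the time change acts on each excursion separately. Put

$$r^\pm(u,x)=\frac{S'(u)}{|S(u\pm x)-S(u)|}.$$

Changing variables gives the following properties under $Q_\beta^0$, where $\tau_z$ is the hitting time of $z$.

**(E1)** The depths of the excursions below the running maximum before $\tau_z$ form a Poisson process on $(0,\infty)$. Its intensity gives mass $\int_0^zr^-(u,x)\,du$ to $(x,\infty)$.

**(E2)** The excursions $e$ from $0$, indexed by half the local time, form a Poisson point process. Its characteristic measure $\mathbf n$ satisfies $\mathbf n(\sup e>x)=r^+(0,x)$ and $\mathbf n(\inf e<-x)=r^-(0,x)$.

For $|u|\le1$ and $0<x\le1$, we have $x\,r^\pm(u,x)=1/G^\pm(x)$, where

$$G^\pm(x)=\int_0^1\exp\Big(-2\int_u^{u\pm vx}\beta\Big)dv=1\mp\beta(u)x+\frac{2\beta^2(u)-\beta'(u)}3\,x^2+o(x^2).$$

The functions $G^\pm$ are at least $e^{-2}$, and their Hölder norms of order $s+1$ on $[0,1]$ are bounded. Set

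$$\rho^\pm(u,x)=r^\pm(u,x)-\frac1x=\int_0^1(1/G^\pm)'(vx)\,dv.$$

It follows that

$$\|\rho^\pm(u,\cdot)\|_{s,[0,1]}\le C,\qquad\rho^\pm(u,0)=\pm\beta(u),\qquad\partial_x\rho^\pm(u,0)=\frac{q(u)}3.\tag{9}$$

**Extrapolation.** Let $v_i=i/(n+1)$ for $1\le i\le n+1$. For $m\in\{0,1\}$, let $(c_{m,i})$ solve the Vandermonde system $\sum_ic_{m,i}v_i^p=\mathbf 1_{\{p=m\}}$, $0\le p\le n$. For $0<x\le1$, define

$$D^m_xF=x^{-m}\sum_ic_{m,i}F(v_ix),\qquad g^m_x(v)=x^{-m}\sum_ic_{m,i}\mathbf 1_{\{v>v_ix\}}.$$

Taylor's formula gives

$$|D^m_xF-F^{(m)}(0)|\le C\|F\|_{s,[0,1]}\,x^{s-m}.\tag{10}$$

The function $g^m_x$ is bounded by $Cx^{-m}$. It vanishes on $[0,x/(n+1)]$ and equals $\mathbf 1_{\{m=0\}}$ on $(x,\infty)$. If two measures satisfy $\mu(v,\infty)-\mu_0(v,\infty)=F(v)$ for $0<v\le1$, then $(\mu-\mu_0)(g^m_x)=D^m_xF$.

Finally, put $K=\lceil4s\rceil+1$. Fix a bounded function $\kappa$ supported in $[0,1]$, with integral $1$ and with vanishing moments of orders $1,\dots,K-1$.

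### 6.4 Proof of Proposition 2

Let $\mu$ be the intensity in (E1), and let $\mu_0$ be the known measure with tail $z/x$. The difference of their tails is $F(x)=\int_0^z\rho^-(u,x)\,du$. By (9), $\|F\|_{s,[0,1]}\le C$ and $e^{-F(0)}=h(z)$.

Let $\delta\in(0,1]$, to be chosen at the end. Let $\mathcal E$ be the event that $z$ is reached with no depth exceeding $\delta$. Then

$$Q^0_\beta(\mathcal E)=\exp\{-z/\delta-F(\delta)\}.$$

The depths in $(0,\delta]$ are independent of $\mathcal E$. We use them to replace $F(\delta)$ by $F(0)$ in this expression.

**Step 1: decomposition by scales.** Put $x_j=2^{-j}\delta$ and

$$f_0=\mathbf 1_{(\delta,\infty)}-g^0_\delta,\qquad f_j=g^0_{x_{j-1}}-g^0_{x_j}\quad(1\le j\le J),\qquad\xi_j=(\mu-\mu_0)(f_j).$$

Each $f_j$ is bounded by $C$ and vanishes outside $(x_j/(n+1),\delta]$. By (10) and the bound $\mu(x,\infty)\le C/x$ for $x\le1$,

$$|\xi_j|\le C2^{-sj},\qquad\mu(f_j^2)\le C2^j/\delta,\qquad\sum_{j=0}^J\xi_j=F(\delta)-D^0_{x_J}F.\tag{11}$$

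**Step 2: an analytic family of statistics.** For $w\in\mathbb C$, let $f^w=\sum_{j=0}^Jw^jf_j$ and

$$Z(w)=\mathbf 1_{\mathcal E}\,\exp\{z/\delta-\mu_0(f^w)\}\prod_{v}\{1+f^w(v)\},$$

where the product runs over the depths $v$. Only finitely many factors differ from $1$. Hence $Z$ is an entire function, and its Taylor coefficients $Z_p$ at $0$ are real statistics.

Apply the Poisson identity $E\prod\{1+f(v)\}=e^{\mu(f)}$ to $f^w$ and to $2\operatorname{Re}f^w+|f^w|^2$. This yields

$$\psi(w):=EZ(w)=\exp\Big(-F(\delta)+\sum_j\xi_jw^j\Big),$$

$$E|Z(w)|^2=\exp\Big(\frac z\delta-F(\delta)+2\operatorname{Re}\sum_j\xi_jw^j+\mu(|f^w|^2)\Big).$$

By (10) and (11), $\psi(1)=\exp(-D^0_{x_J}F)=h(z)+O(2^{-sJ})$. The variance of $Z(1)$ is far too large, so we keep only the first terms of its expansion:

$$Y=\sum_{p=0}^JZ_p.$$

**Step 3: variance and bias.** On the circle $|w|=2^{-3/4}$, (11) gives

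$$\mu(|f^w|^2)^{1/2}\le C\delta^{-1/2}\sum_j2^{-j/4}\le C\delta^{-1/2}.$$

Thus $\|Z(w)\|_2\le e^{C/\delta}$ on this circle. Cauchy's formula then gives $\|Z_p\|_2\le e^{C/\delta}2^{3p/4}$. With Fubini's theorem, it also shows that $EZ_p$ is the $p$-th Taylor coefficient of $\psi$.

On the circle $|w|=2^{s-1/2}$, (11) gives $|\psi(w)|\le C$. Hence $|EZ_p|\le C2^{-(s-1/2)p}$. We conclude that

$$\|Y\|_2\le Ce^{C/\delta}2^{3J/4},\qquad|EY-h(z)|\le C2^{-(s-1/2)J}.\tag{12}$$

**Step 4: the time constraint.** On $\mathcal E\cap\{\tau_z>1\}$, no increment of $X$ within $[0,1]$ is smaller than $-\delta$. Since $|\beta|\le1$, the Wiener increments over $\lfloor\delta^{-2}\rfloor$ disjoint intervals of length $\delta^2$ are then all at least $-2\delta$. This has probability at most $Ce^{-c/\delta^2}$. As $Y$ vanishes outside $\mathcal E$, the Cauchy–Schwarz inequality gives

$$E|Y|\mathbf 1_{\{\tau_z>1\}}\le C\,2^{3J/4}\exp(C/\delta-c/\delta^2).$$

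Take $\delta^{-2}=C_1(J+1)$, with $C_1$ large enough depending on $s$. The last bound is then at most $C2^{-sJ}$, and (12) gives $\|Y\|_2\le C2^J$. The statistic $Y\mathbf 1_{\{\tau_z\le1\}}$, with stopping time $\tau_z\wedge1$, has the required properties. □

### 6.5 Proof of Proposition 3

Let $\mu$ now be the image of $\mathbf n$ under $e\mapsto\sup e$, restricted to $(0,\infty)$. Let $\mu_0$ have tail $1/x$, and put $F=\rho^+(0,\cdot)$. By (9), $F(0)=\beta(0)$ and $F'(0)=q(0)/3$.

**Lemma 1.** *Let $x,\ell\in(0,1]$. Let $f$ vanish outside $(x/(2n+2),x]$ and satisfy $|f|\le B$. Put $\xi=(\mu-\mu_0)(f)$. There is a function of type $(0,0,1)$ and cost at most $CB(x\ell)^{-1/2}$ that differs from $\xi$ by at most*

$$C|\xi|\,\ell^K+CB(x\ell)^{-1/2}e^{-c/x}.$$

*Proof.* Call an excursion *large* if $\sup|e|>x$. Let $\Theta(l)$ be the total duration of the large excursions of index at most $l$. Set $\Theta(l)=\infty$ if one of them leaves $[-1,1]$. Let

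$$\Xi(l)=\frac1l\sum_{\text{index}\le l}f(\sup e)-\mu_0(f).$$

By (E2), $\Theta(l)$ and $\Xi(l)$ are independent, $E\,\Xi(l)=\xi$, and $\operatorname{Var}\Xi(l)\le CB^2/(xl)$. Also $|\xi|\le CB$, because $\mu-\mu_0$ has the bounded density $-F'$ on $(0,1]$.

The process $\Theta$ is compound Poisson, with possibly infinite jumps. Writing $\zeta$ for the duration of an excursion, its jump measure $\Pi$ satisfies

$$\int(t\wedge1)\,\Pi(dt)\le\mathbf n(\sup|e|>1)+\mathbf n(\zeta\,;\,\sup|e|\le1)\le C,$$

uniformly in $x$. Indeed, the first term is bounded by (9). The ratio of the second term to the first is the mean total duration of the excursions preceding the first one that leaves $[-1,1]$. This is at most the mean exit time from $[-1,1]$, which is bounded because $|\beta|\le1$.

Fix a smooth function $\chi:[0,\infty]\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty]$. The generator $\mathcal A\varphi(t)=\int\{\varphi(t+u)-\varphi(t)\}\,\Pi(du)$ preserves the smooth functions vanishing on $[1/2,\infty]$. On these functions, $\|\mathcal A\varphi\|_{C^j}\le C\|\varphi\|_{C^{j+1}}$.

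Hence $P(l)=E\chi(\Theta(l))$ satisfies $P(0)=1$ and $|P^{(K)}(l)|=|E\mathcal A^K\chi(\Theta(l))|\le C$. With $a_i=(-1)^{i-1}\binom Ki$, the bound for a $K$-th finite difference gives

$$\Big|\sum_{i=1}^Ka_iP(i\ell)-1\Big|\le C\ell^K.$$

The statistics $a_i\chi(\Theta(i\ell))\,\Xi(i\ell)$, $1\le i\le K$, therefore have total mean $\xi\{1+O(\ell^K)\}$. Their $L^2$ norms are at most $CB(x\ell)^{-1/2}$.

The $i$-th statistic is known at the time $\sigma_i$ when half the local time passes $i\ell$, and $X(\sigma_i)=0$. Multiply it by $\mathbf 1_{\{\sigma_i\le1\}}$. If $\chi(\Theta(i\ell))\ne0$ and $\sigma_i>1$, then $O_x\ge1/2$. By (8) and the Cauchy–Schwarz inequality, the mean changes by at most $CB(x\ell)^{-1/2}e^{-c/x}$. □

We return to the proposition, taking $m=1$ for part (a) and $m=0$ for part (b). Put $x_j=2^{-j}$, $j_0=\lfloor J/4\rfloor$ and $\ell_j=2^{-(J-j)/2}$. By (10), it is enough to approximate

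$$D^m_{x_J}F=D^m_{x_{j_0}}F+\sum_{j=j_0+1}^J(\mu-\mu_0)(g^m_{x_j}-g^m_{x_{j-1}})\tag{13}$$

within $C2^{-(s-m)J}$, at cost $C2^{(m+1/2)J}$.

**The sum in (13).** Its $j$-th term is $O(2^{-(s-m)j})$. Apply Lemma 1 to this term, with $x=x_{j-1}$, $\ell=\ell_j$ and $B=C2^{mj}$. The total cost is at most

$$C\sum_{j\le J}2^{(m+1/2)j}\,2^{(J-j)/4}\le C2^{(m+1/2)J}.$$

The total error is at most

$$C\sum_{j\le J}2^{-(s-m)j}\,2^{-K(J-j)/2}+C2^{3J/2}\exp(-c2^{j_0})\le C2^{-(s-m)J}.$$

**The first term when $m=1$.** Apply Lemma 1 to $g^1_{x_{j_0}}$, with $x=x_{j_0}$ and $\ell=\ell_{j_0}$. Here $|\xi|\le C$ and $\ell^K\le2^{-3KJ/8}\le2^{-sJ}$. The cost and the error satisfy the same bounds as above. Multiplying by $3$ proves (a).

**The first term when $m=0$.** This term is a fixed linear combination of the quantities $r^+(0,x)-1/x$, with $x=v_ix_{j_0}\asymp2^{-J/4}$. The known constants $1/x$ have cost at most $C2^{J/4}$.

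Let $l_x$ be half the local time at $0$ at the exit time from $(-x,x)$. Put $r=r^+(0,x)+r^-(0,x)\le C/x$. By (E2), the statistic

$$x^{-2}\kappa(l_x/x^2)\,\mathbf 1_{\{\text{exit at }+x\}}$$

has mean

$$r^+(0,x)\int_0^1\kappa(v)\,e^{-rx^2v}\,dv=r^+(0,x)+O(x^{K-1}).$$

Its $L^2$ norm is at most $Cx^{-3/2}\le C2^{3J/8}$. By (8), requiring the exit to occur before time $1$ changes its mean by at most $Cx^{-3/2}e^{-c/x}$. Both errors are $O(2^{-sJ})$, since $K-1\ge4s$. This proves (b). □

### 6.6 Proof of Theorem 1 and Corollary 2

**Upper bound.** By Propositions 2 and 3(a) and the scaling (5), the target of segment $\alpha$ equals $\sum_{j\ge0}\Delta_{\alpha,j}$, and

$$\sup_{\Sigma(A)}|\Delta_{\alpha,j}|\le C_\alpha\theta_\alpha^j\,2^{-(s-1)j},\qquad\operatorname{cost}(\Delta_{\alpha,j})\le C_\alpha\theta_\alpha^j\,2^{3j/2}.$$

Here $(C_\alpha,\theta_\alpha)=(C,2^{-1/2})$ for a leg and $(C_\alpha,\theta_\alpha)=(C\lambda^{-2},1)$ for a halt.

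Once the indices of the legs are fixed, at most $(p+1)^{k'}$ choices for the halts give the total $p$. Since $(1-2^{-1/2})^{-1}\le4$,

$$\sum_{j_1+\dots+j_{L+k}=p}\ \prod_\alpha\theta_\alpha^{j_\alpha}\le4^L(p+1)^{k'}.$$

Expand the product of the targets and compare it with (6). The difference is at most

$$C^{L+k}\lambda^{-2k}\sum_{p>J}(p+1)^{k'}2^{-(s-1)p}\le C^{L+k}\lambda^{-2k}\,k!\,(J+1)^{k'}2^{-(s-1)J},$$

where we used $p+1\le(J+1)(p-J+1)$. Similarly,

$$\operatorname{cost}(\Phi)\le C^{L+k}\lambda^{-2k}\sum_{p\le J}(p+1)^{k'}2^{3p/2}\le C^{L+k}\lambda^{-2k}(J+1)^{k'}2^{3J/2}.$$

The risk is at most the first bound plus $N^{-1/2}$ times the second. With our choice of $J$, both $2^{-(s-1)J}$ and $N^{-1/2}2^{3J/2}$ are at most $CN^{-\gamma}$. Since $L\le C(A+k)$ and $\lambda^{-1}\le C(A+k)$, we obtain (7).

**Lower bound.** We use the two-point method (Tsybakov, 2009, Theorem 2.2). Suppose that two laws of the sample have bounded Kullback–Leibler divergence, or total variation distance at most $1/2$. Then every estimator has risk at least a constant times the difference of the targets, under one of the two laws.

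Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=0$ and $\varphi'(0)=1$. With $x=N^{-1/(2s+1)}$ and $c$ small, take the point masses at

$$\beta_0\equiv\frac12,\qquad\beta_1(u)=\frac12+c\,x^s\varphi\Big(\frac{u-y_1}x\Big).$$

Both functions belong to $\Sigma(A)$. By the local time bound of Section 6.3, the divergence between the two samples is

$$\frac N2E^0_{\beta_0}\int_0^T(\beta_1-\beta_0)^2(X(t))\,dt\le CNx^{2s+1}=C.$$

The potential at $y_1$ changes from $1/4$ to $1/4+cx^{s-1}$. For large $N$, it is unchanged at the points $y_p\ne y_1$. The value $h(y_0)$ is multiplied by $1+O(x^{s+1})$. The two targets thus differ by at least a constant times $x^{s-1}=N^{-\gamma}$. □

**Proof of Corollary 2.** With $A=(\log N)^{2/3}$, the number $\varepsilon_N=1-\nu(\Sigma(A))$ decreases faster than any power of $N$. With probability tending to one, all the $\beta_i$ lie in $\Sigma(A)$. Conditionally on this event, they are i.i.d. with law $\nu_N=\nu(\cdot\mid\Sigma(A))$.

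The integrand of (4) is square integrable under $\nu$, so $\Gamma_{\nu_N}(\mathbf y)-\Gamma_\nu(\mathbf y)=O(\varepsilon_N^{1/2})$. Now apply (7) to $\nu_N$. The factor in front of $N^{-\gamma}$ is $N^{o(1)}$. □

### 6.7 Proof of Theorem 2

Constants may now depend on $A$ and $y$, and in part (c) on the lower bound for the initial density.

**Part (a).** For small $\theta>0$, the two populations described after Proposition 1 belong to $\mathcal P(A)$ and give the same law of the trajectories. Their mean drifts at $y$ are $0$ and $\theta\tanh(\theta y)\ne0$.

**Part (b), upper bound.** By symmetry, assume $y>0$. We have $h''=qh$, $h(0)=1$ and $h'(0)=0$. Picard iteration expresses $h(y)$ and $h'(y)$ as series

$$\sum_{p\ge0}\int q(u_1)\cdots q(u_p)\,\omega_p(du),\tag{14}$$

where $\omega_p$ is a known measure on $[0,y]^p$. Its mass is $y^{2p}/(2p)!$ for $h(y)$. For $h'(y)$, its mass is $y^{2p-1}/(2p-1)!$ when $p\ge1$, and $\omega_0=0$.

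Give a formal series (14) with signed measures the norm $\sum_p(4A^2)^p\|\omega_p\|_{TV}$. This norm is submultiplicative, and it is finite for both series. Put $H=e^{RA}$, so that $H^{-1}\le h(y)\le H$. For an integer $m\ge1$, set

$$P_m=\frac{h'(y)}H\sum_{j=0}^{m-1}\Big(1-\frac{h(y)}H\Big)^j.$$

Since $\beta(y)=h'(y)/h(y)$, we have $|\beta(y)-P_m|\le A(1-H^{-2})^m$. Moreover, $P_m$ is a series (14) of norm at most $2^{Bm}$, for some integer $B$ independent of $m$.

As $|q|\le2A^2$, deleting the terms of degree greater than $k=(B+1)m$ changes $P_m$ by at most $2^{-m}$. The potentials of the class are uniformly bounded and equicontinuous on $[0,y]$. We can therefore move each remaining measure to a finite grid, with a further total error of at most $2^{-m}$ and no increase in total variation.

The $\nu$-mean of the resulting polynomial is a finite linear combination of quantities $\Gamma_\nu(0,u_1,\dots,u_p)$ with $p\le k$. The absolute values of the coefficients sum to at most $2^{Bm}$. Replace each $\Gamma_\nu$ by $\hat\Gamma$. By (7), when $k\le\log N$ and $N$ is large, the risk is at most

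$$Ce^{-cm}+\exp(Cm\log\log N)\,N^{-\gamma}.$$

Taking $m=\lfloor c_1\log N/\log\log N\rfloor$ with $c_1$ small gives the upper bound.

**Part (b), lower bound.** Let $\beta_u(x)=\sqrt u\tanh(\sqrt u\,x)$ for $0\le u\le u_0$. Choose $u_0\le1$ so small that these functions lie in $\Sigma(A)$. They vanish at $0$. By (3), the density of $Q^0_{\beta_u}$ on $\mathcal F_T$ is

$$\cosh(\sqrt u\,X(T))\,e^{-uT/2}=\sum_{p\ge0}\frac{(uT)^p}{(2p)!}\,\mathrm{He}_{2p}\Big(\frac{X(T)}{\sqrt T}\Big).$$

Here the Hermite polynomials $\mathrm{He}_j$ are orthogonal under the standard Gaussian law, with squared norms $j!$.

Let $k=\lceil2\log N/\log\log N\rceil$. Give the drift with parameter $u=ju_0/k$ the weight $2^{1-k}\binom kj$, for $0\le j\le k$. The even values of $j$ define a probability $\nu_+$, and the odd values define a probability $\nu_-$. Under these two laws, the moments of $u$ agree up to order $k-1$. By orthogonality,

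$$\|\Lambda_T(\cdot,\nu_+)-\Lambda_T(\cdot,\nu_-)\|_{L^2(Q_0^0)}^2\le\sum_{p\ge k}\frac{T^{2p}}{(2p)!}\le\frac{e^TT^{2k}}{(k!)^2}.$$

The total variation distance between the two samples is therefore at most $NC^k/k!$, which tends to $0$.

It remains to separate the two means. With $t_j=\{(j+\frac12)\pi/y\}^2$, the partial fraction expansion of $\tanh$ gives

$$\psi(u):=\beta_u(y)=\frac2y\sum_{j\ge0}\frac u{u+t_j}.$$

The $k$-th derivatives of the terms of this series all have the same sign. Hence, on $[0,u_0]$,

$$|\psi^{(k)}|\ge\frac{2\,k!\,t_0}{y\,(u_0+t_0)^{k+1}}.$$

Up to sign, $\bar\beta_{\nu_+}(y)-\bar\beta_{\nu_-}(y)$ is $2^{1-k}$ times the $k$-th finite difference of $\psi$ with step $u_0/k$. Using $k!\ge(k/e)^k$, we get

$$|\bar\beta_{\nu_+}(y)-\bar\beta_{\nu_-}(y)|\ge2^{1-k}(u_0/k)^k\min_{[0,u_0]}|\psi^{(k)}|\ge e^{-Ck}.$$

The two-point method gives the lower bound.

**Part (c).** Rescale around $y$ with $\lambda=\min(1/A,\sqrt{T/2})$. We are reduced to estimating the mean of $\beta(0)$ on $\Sigma_0$, with two units of time. The initial density $\varpi$ is known and bounded away from zero on $[-1,0]$.

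For $0<x\le1$, consider the statistic

$$Y_x=\frac{\kappa(-X(0)/x)}{x\,\varpi(X(0))}\,\mathbf 1_{\{\tau_0<\tau_{-x},\ \tau_0\le1\}}.$$

It vanishes unless $X(0)\in[-x,0]$, and $\|Y_x\|_2\le Cx^{-1/2}$. By (8), removing the constraint $\tau_0\le1$ changes its mean by $O(e^{-c/x})$. Without this constraint, the mean is

$$\int_0^1\kappa(v)\frac{S(-vx)-S(-x)}{S(0)-S(-x)}\,dv=1+\frac{\int_0^1\kappa(v)\{S(-vx)-S(0)\}\,dv}{S(0)-S(-x)}=1+O(x^{s+1}).$$

The last step holds because $S$ has bounded Hölder norm of order $s+2$, because $K-1\ge n+2$, and because the denominator is at least $cx$.

Take $x=2^{-j(2s+1)/(2s+2)}$ and put $\theta=2^{-1/(4s+4)}$. We obtain approximations of the constant $1$, of type $(\varpi,0,1)$, with error at most $C\theta^j2^{-sj}$ and cost at most $C\theta^j2^{j/2}$.

Let $\Delta_j$ be their successive differences. Let $\Delta'_j$ be those of the approximations of $\beta(0)$ in Proposition 3(b). The function

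$$\sum_{j+j'\le J}\Delta_j\Delta'_{j'}$$

has type $(\varpi,*,2)$. Since $\sum_j\theta^j<\infty$, it is within $C2^{-sJ}$ of $\beta(0)$, and its cost is at most $C2^{J/2}$. Choosing $2^J\asymp N^{1/(2s+1)}$ gives a risk of at most $CN^{-s/(2s+1)}$.

For the lower bound, use the two point masses of Section 6.6 with $y_1=y$, now taking $\varphi(0)=1$. The bound on the divergence holds for any initial distribution, and the two mean drifts differ by $cN^{-s/(2s+1)}$. □
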